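\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title[The Exact Consensus Threshold on Switching Networks]
{The Exact Consensus Threshold of Discrete-Time Linear Agents on Large Unknown Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how much instability can be synchronized from
relative outputs when the communication graph switches arbitrarily.
The agents are identical, discrete-time, linear, stabilizable and
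detectable, with any number of inputs and outputs. Each graph
contracts disagreement by a factor $\delta<1$ in the Euclidean norm,
and its weights are unknown to the protocol. The protocol may be
nonlinear, time-varying, agent-dependent and even centralized, and it
may exchange a fixed number of additional real signals through the
same weights once per step. It is shown that consensus can be
achieved uniformly in the number of agents if and only if the modified
algebraic Riccati equation used by Li, Duan and Chen is solvable, in
which case their observer-type protocol achieves it. Necessity holds
already for undirected graphs. Moreover, if $\delta$ exceeds the
critical value of that equation, then in each sufficiently large
network of fixed size, every protocol diverges exponentially along
some sequence of balanced directed graphs. For controllable agents,
the best exponential rate over all protocols is identified as well.
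The results carry over to formation control.
\end{abstract}

\maketitle

\section{Introduction}

A basic question about a multi-agent system is how well connected its
network must be for the agents to reach consensus. For unstable agents
in discrete time, weak connectivity cannot be offset by a large
coupling gain. In \cite{ldc}, Li, Duan and Chen propose an
observer-type protocol that uses only relative outputs. They prove that
it achieves consensus on every fixed graph with a spanning tree whose
non-one eigenvalues have modulus at most $\delta$, provided that a
modified algebraic Riccati equation (MARE) with parameter $\delta$ is
solvable. This equation comes from estimation and control with packet
losses \cite{sch,sino}, and it is solvable only below a critical value
$\delta_c$. In \cite{you}, a condition of the same kind is shown to be
necessary and sufficient for single-input agents with a common static
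gain on a fixed undirected graph. Further Riccati designs are given in
\cite{hen}. In \cite{gu}, however, the condition of \cite{you} is
weakened by adding a dynamic filter, so on fixed graphs it reflects the
form of the protocol. For switching graphs, sufficient conditions are
obtained in \cite{su,zhang} for agents without exponential instability.

Lower bounds for switching graphs have been studied mainly in
distributed optimization. In \cite[Proposition 8]{sun}, it is observed
that linear time-invariant algorithms with an integrator cannot
converge faster than the contraction factor of the graphs. In
\cite{kov}, bounds that are sharp up to constant factors in the
exponent are proved for first-order algorithms, in a model where each
node reads the memory of its neighbors. Worst-case averaging matrices
for a given algorithm are computed in \cite{colla}, after dropping the
requirement that the weights be nonnegative. These works leave open
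whether the MARE of \cite{ldc} is only a design device or a limit that
no protocol can pass.

This paper shows that it is such a limit when the graph switches and
its weights are unknown. The graphs considered contract disagreement by
the factor $\delta$ in the Euclidean norm; for undirected graphs this
is exactly the class of \cite{ldc}. The protocols are arbitrary causal
functions of all the relative data in the network. They may use any
fixed number of extra message channels, with one exchange per step.
For stabilizable and detectable agents, three results are obtained.

First, consensus that is uniform in the number of agents is possible if
and only if the MARE is solvable, and necessity holds already on
undirected graphs. No rank condition on the input or output matrix is
needed. Second, if $\delta>\delta_c$, then even non-uniform consensus
is impossible: in every sufficiently large network, each protocol
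diverges exponentially along some sequence of balanced graphs, whose
weights can be taken arbitrarily close to symmetric. For single-output
agents with the information pattern of \cite{ldc}, they can be taken
exactly symmetric. In general they cannot, as is also shown. Third,
for controllable agents the best uniform exponential rate over all
protocols equals the growth rate of a Riccati map, and the
observer-type protocol approaches it.

The sufficiency part is a direct adaptation of the calculation in
\cite{ldc}. The contribution is the converse, which is in the spirit of
the data-rate theorem \cite{nair} and of the limits of feedback in
\cite{guo}. Its proof uses the resisting-oracle method of Nemirovski
and Yudin \cite{nem}, and the oracle imitates the Gaussian test channel
of sequential rate-distortion theory \cite{tat}. The main difficulty is
that the oracle must answer with graphs, whose weights are
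nonnegative, while the protocol probes them with arbitrary signals. A
second difficulty is to continue forever with finitely many agents.

Section 2 fixes the notation and the class of protocols. Section 3
analyzes the observer-type protocol under switching. Section 4
constructs the worst-case graphs, and Section 5 uses them to prove the
main results. Formation control is treated in Section 6, and Section 7
contains concluding remarks.

\section{Notations and Preliminaries}

The superscripts $T$ and $\dagger$ denote the transpose and the
Moore--Penrose inverse, $\rho(\cdot)$ the spectral radius, and
$\|\cdot\|$ the Euclidean norm or its induced norm. Inequalities
between symmetric matrices refer to the semidefinite order. The
standard basis vectors are $e_1,e_2,\dots$, and $\one$ is the vector of
ones. For $z,z'\in\R^N$, put
$$\langle z,z'\rangle=\frac1N z^Tz',\qquad
\|z\|_1=\frac1N\sum_i|z_i|,\qquad \|z\|_\infty=\max_i|z_i|.$$
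Let $J=\one\one^T/N$ and $\Pi=I-J$. The disagreement of a matrix $X$
with $N$ rows is the seminorm
$$\dis X=\big(\tr(X^T\Pi X)/N\big)^{1/2},$$
that is, the root-mean-square distance of the rows from their average.

A communication graph on $N$ nodes is identified with its
row-stochastic matrix $D=(d_{ij})$, where $d_{ij}\ge0$ and $d_{ii}>0$.
It is called balanced if $D$ is doubly stochastic, and undirected if
$D$ is symmetric. For $0<\delta<1$, let
$$\mathcal D_N(\delta)=\{D:\ \|\Pi D\|\le\delta\},\qquad
\mathcal U_N(\delta)=\{D\in\mathcal D_N(\delta):\ D=D^T\}.$$
For balanced graphs $\Pi D=D-J$, and the bound is the one assumed in
\cite{sun}. Let $\Gamma_{\le\delta}$ be the class of \cite{ldc}, in
which $1$ is a simple eigenvalue and all other eigenvalues have modulus
at most $\delta$. Then $\mathcal D_N(\delta)\subset\Gamma_{\le\delta}$,
and $\mathcal U_N(\delta)$ consists of all undirected $N$-node graphs
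in $\Gamma_{\le\delta}$.

\subsection{Problem Formulation}

The agents are
\begin{equation}\label{agent}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^p$ and $y_i\in\R^q$. Let $X$, $U$, $Y$ be
the matrices with rows $x_i^T$, $u_i^T$, $y_i^T$, so that
$X(k+1)=X(k)A^T+U(k)B^T$ and $Y(k)=X(k)C^T$. At time $k$, agent $i$
emits a message $w_i\in\R^r$ and receives
$$\sum_{j}d_{ij}(k)(y_i-y_j)\qquad\text{and}\qquad
\sum_jd_{ij}(k)(w_i-w_j).$$
With $W$ the matrix of rows $w_i^T$, the data received in the whole
network are
\begin{equation}\label{data}
Z(k)=(I-D(k))\begin{bmatrix}Y(k)&W(k)\end{bmatrix}.
\end{equation}
The weights themselves are not observed.

\begin{definition}\label{defp}
A \emph{protocol with $r$ channels} is a sequence of arbitrary maps
that give $W(k)$ as a function of $Z(0),\dots,Z(k-1)$, and $U(k)$ as a
function of $Z(0),\dots,Z(k)$. A \emph{merged protocol} is defined in
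the same way, with $r=q$ and with \eqref{data} replaced by
$Z(k)=(I-D(k))(Y(k)-W(k))$. An \emph{execution} is a closed-loop
trajectory together with its graphs $D(k)$, and its \emph{record} is
the sequence $Z(0),Z(1),\dots$.
\end{definition}

The maps need not be continuous, and they may depend on $N$, $\delta$
and $(A,B,C)$. Each input may depend on the data of all agents. Thus
every deterministic distributed protocol based on these signals is
included, adaptive or not. The observer-type protocol of \cite{ldc} is
\begin{equation}\label{obs}
\begin{aligned}
v_i(k+1)&=(A+BK)v_i+L\sum_jd_{ij}(k)\big(C(v_i-v_j)-(y_i-y_j)\big),\\
u_i&=Kv_i .
\end{aligned}
\end{equation}
It is started here from $v_i(0)=0$, and it is a merged protocol with
$w_i=Cv_i$.

\begin{definition}
Consider a family of protocols, one for each $N\ge2$, with a common
number of channels. The family has the \emph{bound} $(\beta_k)$ on
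$\mathcal D(\delta)$ if $\dis X(k)\le\beta_k$ for all $k$, all $N$, and
all executions with $\dis X(0)\le1$ and graphs in
$\mathcal D_N(\delta)$. It achieves \emph{uniform consensus} on
$\mathcal D(\delta)$ if it has a bound with $\beta_k\to0$. The same
terms are used for $\mathcal U(\delta)$.
\end{definition}

\section{The Observer-Type Protocol under Switching Topologies}

Fix $Q>0$. For $P\ge0$, define
\begin{align*}
\mathcal R_\delta(P)&=APA^T-(1-\delta^2)APC^T(CPC^T+I)^{-1}CPA^T+Q,\\
\Phi_\delta(P)&=APA^T-(1-\delta^2)APC^T(CPC^T)^{\dagger}CPA^T .
\end{align*}
The MARE of \cite{ldc} is
\begin{equation}\label{mare}
P=\mathcal R_\delta(P).
\end{equation}
Put $\Phi_{\delta,L}(P)=\delta^2APA^T+(1-\delta^2)(A+LC)P(A+LC)^T$.
Completing the square in $L$, as in \cite{sino}, gives
\begin{equation}\label{min}
\begin{aligned}
\Phi_\delta(P)&=\min_L\Phi_{\delta,L}(P),\\
\mathcal R_\delta(P)&=\min_L\big(\Phi_{\delta,L}(P)+(1-\delta^2)LL^T\big)+Q,
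\end{aligned}
\end{equation}
where the minima are attained in the semidefinite order. Hence both
maps are monotone, $\Phi_\delta$ is positively homogeneous, and
$\Phi_\delta(P)+Q\le\mathcal R_\delta(P)$. Define the growth rate
\begin{equation}\label{gamma}
\gamma(\delta)=\max\{\gamma\ge0:\ \Phi_\delta(P)\ge\gamma^2P
\text{ for some }P\ge0\text{ with }\tr P=1\}.
\end{equation}
The maximum exists because, by \eqref{min}, the feasible pairs
$(\gamma,P)$ form a nonempty compact set. The matrix $\Phi_\delta(P)$
is affine in $\delta^2$ with semidefinite coefficients, so
\begin{equation}\label{cont}
\Phi_\theta(P)\le\Phi_\delta(P)\le(\delta/\theta)^2\Phi_\theta(P),\qquad
\gamma(\theta)\le\gamma(\delta)\le(\delta/\theta)\gamma(\theta)
\end{equation}
for $0<\theta\le\delta$. In particular, $\gamma(\cdot)$ is continuous
and nondecreasing. Monotonicity and homogeneity also give the
following comparison, where $\Phi_\delta^k$ is the $k$-th iterate:
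\begin{equation}\label{comp}
\begin{gathered}
\text{if $P>0$ and $\Phi_\delta(P)\le\lambda^2P$ with $\lambda>0$,}\\
\text{then $\Phi_\delta^k(P')=O(\lambda^{2k})$ for all $P'\ge0$, and
$\gamma(\delta)\le\lambda$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lric}
\begin{itemize}
\item[a)] For $\lambda>0$, the equation
$\lambda^2P=\mathcal R_\delta(P)$ has a solution $P>0$ if and only if
$\gamma(\delta)<\lambda$.
\item[b)] Let $(A,C)$ be detectable. There is $\delta_c\in(0,1]$ such
that, for $0<\delta<1$, the numbers $\gamma(\delta)-1$ and
$\delta-\delta_c$ have the same sign. In particular, \eqref{mare} has a
solution $P>0$ if and only if $\delta<\delta_c$.
\end{itemize}
\end{lemma}

\begin{proof}
a) A solution satisfies
$\Phi_\delta(P)\le\lambda^2P-Q\le\lambda_1^2P$ for some
$\lambda_1\in(0,\lambda)$, so $\gamma(\delta)<\lambda$ by \eqref{comp}.
Conversely, the sequence $P_0=0$,
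$\lambda^2P_{j+1}=\mathcal R_\delta(P_j)$ is nondecreasing. If it is
bounded, it converges to a positive-definite solution. Otherwise, let
$P'$ be a limit point of $P_j/\tr P_j$. For each $L$ one has
$\lambda^2P_j\le\Phi_{\delta,L}(P_j)+LL^T+Q$, and hence
$\lambda^2P'\le\Phi_{\delta,L}(P')$. By \eqref{min},
$\gamma(\delta)\ge\lambda$.

b) Choose $L$ and $P>0$ with $(A+LC)P(A+LC)^T<P$. Then
$\Phi_\delta(P)<P$, and so $\gamma(\delta)<1$, for small $\delta$. In
view of \eqref{cont}, it remains to show that $\gamma(\theta)\ge1$ and
$\theta<\delta$ imply $\gamma(\delta)>1$.

Take a nonzero $P\ge0$ with $\Phi_\theta(P)\ge P$, and let
$\mathcal V=\range P$. Since $APA^T\ge P$, one has
$A\mathcal V\supset\mathcal V$, so $A\mathcal V=\mathcal V$. Let
$A_1$, $C_1$ be the restrictions of $A$, $C$ to $\mathcal V$, and let
$\nu$ be the rank of $C_1$. In coordinates on $\mathcal V$, every $P'$
with range $\mathcal V$ satisfies
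$$\Phi_\sigma(P')=A_1P'^{1/2}\big(I-(1-\sigma^2)\Pi'\big)P'^{1/2}A_1^T,$$
where $\Pi'$ is an orthogonal projection of rank $\nu$. Thus
$\Phi_\sigma$ multiplies the determinant on $\mathcal V$ by
$(\det A_1)^2\sigma^{2\nu}$. It follows that
$|\det A_1|\theta^\nu\ge1$, and detectability forces $\nu\ge1$. Hence
$|\det A_1|\delta^\nu>1$, and $\Phi_\delta^k(P)$ grows exponentially.
If $\gamma(\delta)\le1$, then a) and \eqref{comp} would give
$\Phi^k_\delta(P)=O(\lambda^{2k})$ for every $\lambda>1$, a
contradiction.
\end{proof}

The following design is Algorithm 2 of \cite{ldc} when $\lambda=1$.

\medskip
\noindent{\bf Algorithm 1}. Let $\lambda$ exceed $\gamma(\delta)$ and
the moduli of all uncontrollable eigenvalues of $(A,B)$.
\begin{itemize}
\item[1)] Choose $K$ with $\rho(A+BK)<\lambda$.
\item[2)] Find $P>0$ with $\lambda^2P=\mathcal R_\delta(P)$, and set
$L=-APC^T(CPC^T+I)^{-1}$.
\end{itemize}

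\begin{theorem}\label{tup}
The protocol \eqref{obs} given by Algorithm 1 has a bound
$\beta_k=c\lambda_1^k$ on $\mathcal D(\delta)$, for some $c>0$ and
$\lambda_1<\lambda$.
\end{theorem}

\begin{proof}
Choose $\lambda_1\in(\rho(A+BK),\lambda)$ with
$\lambda^2P-Q\le\lambda_1^2P$. Let $\Psi^T\Psi=I_{N-1}$ and
$\Psi\Psi^T=\Pi$. For $D\in\mathcal D_N(\delta)$, the matrix
$\bar D=\Psi^TD\Psi$ satisfies $\Psi^TD=\bar D\Psi^T$ and
$\|\bar D\|\le\delta$. Stack the $x_i$ and $v_i$ into vectors $x$ and
$v$, and put $\bar x=(\Psi^T\otimes I)x$ and
$\bar e=(\Psi^T\otimes I)(x-v)$. Then
$$\bar e(k+1)=\mathcal M_k\bar e(k),\qquad
\mathcal M_k=I\otimes A+(I-\bar D(k))\otimes LC.$$
Let $F=APC^T(CPC^T+I)^{-1}CPA^T$. Since $LCPA^T=-F$ and
$LCPC^TL^T\le F$,
\begin{align*}
\mathcal M_k(I\otimes P)\mathcal M_k^T
&\le I\otimes APA^T+(\bar D(k)\bar D(k)^T-I)\otimes F\\
&\le I\otimes(\lambda^2P-Q)\le\lambda_1^2\,I\otimes P.
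\end{align*}
Therefore
$\|\bar e(k)\|\le(\|P\|\|P^{-1}\|)^{1/2}\lambda_1^k\|\bar x(0)\|$.
Finally,
$$\bar x(k+1)=(I\otimes(A+BK))\bar x(k)-(I\otimes BK)\bar e(k)$$
and $\dis X=\|\bar x\|/\sqrt N$. This gives the bound, with $c$
independent of $N$.
\end{proof}

\section{Construction of Worst-Case Communication Graphs}

To defeat a protocol, one has to answer its signals before deciding
what the graphs and the initial state are. This is expressed by a game
of $m$ rounds between a builder and an opponent. In round $t$:
\begin{itemize}
\item the builder announces a matrix $D^{(t)}\in\R^{N\times N}$;
\item the opponent names a subspace $\mathcal K_t\subset\R^N$ of
dimension at most $b$, containing the subspaces named earlier;
\item the builder answers with a vector $g_t\in\R^N$.
\end{itemize}
Each move may depend on all earlier moves.

\begin{proposition}\label{game}
Let $m\ge2$, $b\ge0$ and $0<\theta<\delta<1$. For all
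$N\ge N_0(m,b,\theta,\delta)$, the builder has a strategy such that,
whatever the opponent does, $G=[g_1\ \cdots\ g_m]$ has the following
properties.
\begin{itemize}
\item[a)] $G^TG=NI$, $\one^TG=0$, $g_t\perp\mathcal K_t$ for all $t$,
and every row of $G$ has norm at most $2\sqrt m$.
\item[b)] For every orthogonal $R\in\R^{m\times m}$ there is a doubly
stochastic matrix $D_R$, with all entries at least $(1-\delta)/(2N)$,
such that
$$\|D_R-J\|\le\delta,\qquad D_RG=\theta GR.$$
If $R$ is symmetric, so is $D_R$.
\item[c)] If $Re_s=e_s$ for all $s<t$, then $D_Rz=D^{(t)}z$ for all
$z\in\mathcal K_t$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: kernels on a sphere.} Let $\Sigma$ be the sphere of
radius $\sqrt m$ in $\R^m$, with its uniform probability measure. The
coordinates $\xi_1,\dots,\xi_m$ are orthonormal in $L^2(\Sigma)$. Fix
an integer $\ell\ge1$ with
$$\alpha:=\frac{\ell}{\ell+m-1}\ge\frac\theta\delta .$$
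Let $\mathcal P\subset L^2(\Sigma)$ be the finite-dimensional space of
mean-zero polynomial functions of degree at most $\ell$. For
$0\le t\le m$, let $\E_t$ denote averaging over the orthogonal maps
that fix $e_1,\dots,e_t$. This is the conditional expectation given
$\xi_1,\dots,\xi_t$, and it preserves $\mathcal P$. Hence
$\mathcal P$ is the orthogonal sum of the spaces
$\mathcal H_t=(\E_t-\E_{t-1})\mathcal P$, $1\le t\le m$, and
$\xi_t\in\mathcal H_t$. Fix an orthonormal basis $\mathcal B_t$ of each
$\mathcal H_t$, and let $\mathcal B$ be their union.

For orthogonal $R$, consider the rotated de la Vall\'ee Poussin kernel
$$\psi_R(\xi,\xi')=c_\ell\,(1+\xi^TR\xi'/m)^\ell\ \ge0,$$
where $c_\ell$ makes its integral in either variable equal to $1$. The
operator $(\mathcal T_R\varphi)(\xi)=\int\psi_R(\xi,\xi')
\varphi(\xi')\,d\xi'$ maps $\mathcal P$ into itself. It has norm at
most $1$ by Jensen's inequality, and it is self-adjoint if $R=R^T$.
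Since $\psi_R-1$ belongs to $\mathcal P$ in each variable,
\begin{equation}\label{ker}
\psi_R(\xi,\xi')-1=\sum_{\varphi,\varphi'\in\mathcal B}
t_{\varphi\varphi'}\,\varphi(\xi)\varphi'(\xi'),\qquad
|t_{\varphi\varphi'}|\le1,
\end{equation}
where $(t_{\varphi\varphi'})$ is the matrix of $\mathcal T_R$.

Under the density $\psi_R(\xi,\cdot)$, the variable $u=\xi^TR\xi'/m$
has density proportional to $(1+u)^\ell(1-u^2)^{(m-3)/2}$ on $(-1,1)$,
whose mean is $\alpha$. By symmetry about the axis $R^T\xi$, the mean
of $\xi'$ is $\alpha R^T\xi$. Thus
\begin{equation}\label{lin}
\mathcal T_R(c^T\xi)=\alpha(Rc)^T\xi,\qquad c\in\R^m.
\end{equation}
If $R$ fixes $e_1,\dots,e_{t-1}$, the substitution $\xi''=R\xi'$ shows
that $\mathcal T_R\E_{t-1}=\mathcal T_I\E_{t-1}$. Also $\mathcal T_I$
commutes with orthogonal changes of variable, and hence with
$\E_{t-1}$. For such $R$, therefore,
\begin{equation}\label{caus}
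\mathcal T_R\E_{t-1}=\E_{t-1}\mathcal T_I\E_{t-1}.
\end{equation}

\emph{Step 2: the strategy.} Let $\eta>0$ be small. Constants in
$O(\cdot)$ depend only on $m,\ell,b$. The builder constructs a linear
isometry $\iota:\mathcal P\to(\R^N,\langle\cdot,\cdot\rangle)$ and
gives each agent $i$ a label $\xi^i\in\Sigma$. In round $t$ the builder
fixes $\iota$ on $\mathcal H_t$ and the $t$-th coordinate of each
label. With $\iota^*$ the adjoint, the moves are
$$D^{(t)}=J+\frac\theta\alpha\,\iota\,\E_{t-1}\mathcal T_I\E_{t-1}\iota^*,
\qquad g_t=\iota(\xi_t).$$
The matrix $D^{(t)}$ involves $\iota$ only on
$\mathcal H_1,\dots,\mathcal H_{t-1}$, so it is available at the start
of round $t$.

In round $t$, let $\mathcal K$ be the span of $\one$, $\mathcal K_t$
and $\iota\mathcal H_1,\dots,\iota\mathcal H_{t-1}$. Its dimension is
$O(1)$. Auerbach's lemma \cite{lt} states that every
finite-dimensional normed space has a basis of unit vectors whose
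coordinate functionals have norm one. Apply it to
$(\mathcal K,\|\cdot\|_1)$ and extend the functionals by the
Hahn--Banach theorem. This gives a basis $z^j$ of $\mathcal K$ and
vectors $f^j\in\R^N$ with
$$\|z^j\|_1=1,\qquad\|f^j\|_\infty\le1,\qquad
\langle f^j,z^j\rangle=1,\qquad\langle f^j,z^{j'}\rangle=0\quad(j\ne j').$$
Declare agent $i$ \emph{retired}, from this round on, if
$|z^j_i|>1/\eta$ for some $j$. By Markov's inequality, the fraction of
agents retired over all rounds is $O(\eta)$.

For every agent, retired or not, draw $\xi^i_t$ independently from the
conditional law of $\xi_t$ given the coordinates already fixed. For
$\varphi\in\mathcal B_t$, define $\tilde\varphi\in\R^N$ by
$\tilde\varphi_i=0$ if $i$ is retired, and
$\tilde\varphi_i=\varphi(\xi^i)$ otherwise. This uses only the first
$t$ coordinates. Consider the $O(1)$ random variables
\begin{equation}\label{rv}
\langle z^j,\tilde\varphi\rangle\quad(\varphi\in\mathcal B_t),\qquad
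\frac1N\sum_i\big((\E_t-\E_{t-1})(\varphi\varphi')\big)(\xi^i)
\quad(\varphi,\varphi'\in\mathcal B).
\end{equation}
Each is an average of $N$ independent mean-zero terms of size
$O(1/\eta)$. By Chebyshev's inequality, once $N$ exceeds a bound
depending only on $\eta,m,\ell,b$, there is an outcome in which all of
them have modulus at most $\eta$. The builder fixes such an outcome.

For $\varphi,\varphi'\in\mathcal B_t$, sum the second variable in
\eqref{rv} over rounds $1,\dots,t$. The result is
$N^{-1}\sum_i\varphi(\xi^i)\varphi'(\xi^i)=\int\varphi\varphi'+O(\eta)$.
Since few agents are retired, the vectors $\tilde\varphi$,
$\varphi\in\mathcal B_t$, have Gram matrix $I+O(\eta)$. The vectors
$$\hat\varphi=\tilde\varphi-\sum_j\langle z^j,\tilde\varphi\rangle f^j$$
are orthogonal to $\mathcal K$ and satisfy
$\|\hat\varphi-\tilde\varphi\|_\infty=O(\eta)$. Orthonormalize them
with the inverse square root of their Gram matrix, which is
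$I+O(\eta)$, and call the resulting vectors $\iota\varphi$. Then
\begin{equation}\label{near}
\iota\mathcal H_t\perp\mathcal K,\qquad
\|\iota\varphi-\tilde\varphi\|_\infty=O(\eta)\quad(\varphi\in\mathcal B_t).
\end{equation}
After $m$ rounds, $\iota$ is an isometry of $\mathcal P$ into
$\one^\perp$.

\emph{Step 3: the graphs.} If agent $i$ is first retired in round $t$,
let $\mu_i$ be the conditional law on $\Sigma$ given
$\xi^i_1,\dots,\xi^i_{t-1}$. If it is never retired, let $\mu_i$ be the
point mass at $\xi^i$. In both cases
$\int\varphi\,d\mu_i=\tilde\varphi_i$ for all $\varphi\in\mathcal B$,
so that
\begin{equation}\label{eval}
(\iota\varphi)_i=\int\varphi\,d\mu_i+O(\eta).
\end{equation}
In particular, row $i$ of $G$ is within $O(\eta)$ of the mean of
$\mu_i$, which has norm at most $\sqrt m$. Together with \eqref{near},
this proves a) for small $\eta$.

Define $D_R=J+(\theta/\alpha)\,\iota\,\mathcal T_R\,\iota^*$. Its row
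and column sums are $1$, it is symmetric when $R$ is, and
$\|D_R-J\|\le\theta/\alpha\le\delta$. Equation \eqref{lin} gives
$D_RG=\theta GR$. By \eqref{ker} and \eqref{eval},
$$N(D_R)_{ij}=1+\frac\theta\alpha
\Big(\iint\psi_R\,d\mu_i\,d\mu_j-1\Big)+O(\eta)\ge1-\delta-O(\eta),$$
uniformly in $R$. This proves b) for small $\eta$.

Finally, the subspaces $\mathcal K_t$ are nested, so every
$z\in\mathcal K_t$ is orthogonal to $\iota\mathcal H_s$ for all
$s\ge t$. Hence $\iota^*z=\E_{t-1}\iota^*z$, and c) follows from
\eqref{caus}.
\end{proof}

\begin{remark}
The opponent's vectors may be concentrated on a few agents, with
entries of widely different sizes. Orthogonal projection away from
them could then destroy the nonnegativity of the weights. The norm
$\|\cdot\|_1$ and the retired agents serve to keep every correction
small in each entry.
\end{remark}

\section{Networks with Arbitrary Protocols}

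The first step is to show that, against any protocol, a part of the
state can be kept hidden for a finite time while its covariance
follows the Riccati map.

\begin{lemma}\label{lhid}
Let $0<\theta<\delta<1$, $r\ge0$, $\tau\ge1$ and $m=n+q\tau$. There is
$N_0$, depending only on $n,q,r,\tau,\theta,\delta$, with the following
property. For every $N\ge N_0$, every protocol with $r$ channels, every
$P_0\ge0$ and every $\hat X(0)\in\R^{N\times n}$, there is an execution
of the form
\begin{equation}\label{split}
X(k)=\hat X(k)+GS_k,\qquad S_k^TS_k=\Phi_\theta^k(P_0),\qquad0\le k\le\tau,
\end{equation}
with $G\in\R^{N\times m}$ and $S_k\in\R^{m\times n}$, such that:
\begin{itemize}
\item[a)] $G^TG=NI$, $\one^TG=0$, and the rows of $G$ have norm at most
$2\sqrt m$;
\item[b)] the columns of $GS_k$ are orthogonal to those of $\hat X(k)$
and, for $k<\tau$, to those of $W(k)$;
\item[c)] for $k<\tau$, $D(k)\in\mathcal U_N(\delta)$ and its entries
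are at least $(1-\delta)/(2N)$.
\end{itemize}
In particular, $(\dis X(k))^2=(\dis\hat X(k))^2+\tr\Phi_\theta^k(P_0)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a model in $\R^m$.} One first constructs the $S_k$,
symmetric orthogonal matrices $R_k$, and mutually orthogonal subspaces
$\mathcal I_k\subset\R^m$ of dimension at most $q$, such that:
\begin{itemize}
\item[(i)] $\range S_k$ is orthogonal to
$\mathcal I_0,\dots,\mathcal I_{k-1}$;
\item[(ii)] $R_k$ is the identity on $\mathcal I_0,\dots,\mathcal I_{k-1}$;
\item[(iii)] the columns of $(I-\theta R_k)S_kC^T$ and of
$S_kA^T-S_{k+1}$ lie in $\mathcal I_k$.
\end{itemize}
Choose any $S_0$ with $S_0^TS_0=P_0$. Given $S_k$ with $k<\tau$, let
the columns of $O_1$ be an orthonormal basis of $\range(S_kC^T)$. Let
$O_2$ have equally many orthonormal columns, orthogonal to
$\range S_k$ and to $\mathcal I_0,\dots,\mathcal I_{k-1}$. There is
room for them because $n+qk+q\le m$. With $s=\sqrt{1-\theta^2}$, set
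$$R_kO_1=\theta O_1+sO_2,\qquad R_kO_2=sO_1-\theta O_2,$$
and let $R_k$ be the identity on the orthogonal complement of these
columns. Put
$$O_3=sO_1-\theta O_2,\qquad\mathcal I_k=\range O_3,\qquad
S_{k+1}=(I-O_3O_3^T)S_kA^T.$$
If $S_kC^T=0$, this means $R_k=I$ and $\mathcal I_k=\{0\}$. The columns
of $O_3$ are orthonormal and $(I-\theta R_k)O_1=sO_3$, so (i)--(iii)
hold. Writing $P_k=S_k^TS_k$, one has
$$S_k^TO_3O_3^TS_k=s^2S_k^TO_1O_1^TS_k
=(1-\theta^2)P_kC^T(CP_kC^T)^\dagger CP_k,$$
and hence $P_{k+1}=\Phi_\theta(P_k)$. After an orthogonal change of
basis in $\R^m$, one may assume that $\mathcal I_k$ is spanned by the
$e_t$ with $t_k<t\le t_{k+1}$, where $0=t_0\le\dots\le t_\tau<m$.

\emph{Step 2: the protocol as opponent.} Play the game of Proposition
\ref{game} with $b=(\tau+1)(n+r)$. In each round, the opponent names
the span of the columns of all matrices $\hat X(j)$ and $W(j)$ computed
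so far by the following recursion.

Suppose that $t_k$ rounds have been played, and that $\hat X(k)$ and
$Z(0),\dots,Z(k-1)$ are known. The protocol gives $W(k)$. Play the
rounds $t_k+1,\dots,t_{k+1}$, write $\hat D_k=D^{(t_k+1)}$, and set
$$Z(k)=\begin{bmatrix}(I-\hat D_k)\hat X(k)C^T+G(I-\theta R_k)S_kC^T&\
(I-\hat D_k)W(k)\end{bmatrix}.$$
The protocol now gives $U(k)$. Set
$$\hat X(k+1)=\hat X(k)A^T+U(k)B^T+G(S_kA^T-S_{k+1}).$$
The matrix $\hat D_k$ is known after $t_k$ rounds, and by (iii) both
formulas use only columns of $G$ that have already been chosen. When
$\hat X(\tau)$ has been computed, play the remaining rounds.

Only now define $D(k)=D_{R_k}$, and define $X(k)$ by \eqref{split}.
Then \eqref{agent} holds. The columns of $\hat X(k)$ and $W(k)$ lie in
$\mathcal K_{t_k+1}$. By (ii) and Proposition \ref{game}c), $D(k)$ acts
on them as $\hat D_k$ does. Since also $D(k)G=\theta GR_k$, the matrix
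$Z(k)$ agrees with \eqref{data}. Thus this is an execution of the
protocol. By (i), $GS_k$ involves only the $g_t$ with $t>t_k$, and
these are orthogonal to $\mathcal K_{t_k+1}$. This proves b), while a)
and c) come from Proposition \ref{game}.
\end{proof}

\begin{theorem}\label{tunif}
Let $(A,B,C)$ be arbitrary and $0<\delta<1$. If a family of protocols
with a common number of channels has the bound $(\beta_k)$ on
$\mathcal U(\delta)$, then
$$\beta_k\ge\gamma(\delta)^k\qquad\text{for every }k\ge1.$$
\end{theorem}

\begin{proof}
Let $0<\theta<\delta$, and let $P_0$ attain the maximum defining
$\gamma(\theta)$. Apply Lemma \ref{lhid} with $\tau=k$ and
$\hat X(0)=0$. The execution has $\dis X(0)=1$ and
$\dis X(k)\ge\gamma(\theta)^k$. Now let $\theta\to\delta$ and use
\eqref{cont}.
\end{proof}

The network used in this proof grows with $k$. A protocol might still
succeed in each fixed network after a long learning phase. The next
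theorem excludes this.

\begin{theorem}\label{tfix}
Let $(A,B,C)$ be arbitrary, $0<\delta<1$, $0<\lambda<\gamma(\delta)$,
$r\ge0$ and $\kappa>0$. There are $N_0$ and $c>0$ such that, for every
$N\ge N_0$, every protocol with $r$ channels has an infinite execution
with $\dis X(0)\le1$ and
$$\dis X(k)\ge c\lambda^k\qquad\text{for all }k\ge0.$$
Its graphs are balanced, belong to $\mathcal D_N(\delta)$, and satisfy
$|d_{ij}(k)-d_{ji}(k)|\le\kappa\,d_{ij}(k)$. If $q=1$ and the protocol
is merged, the graphs can be taken in $\mathcal U_N(\delta)$.
\end{theorem}

\begin{proof}
By \eqref{cont}, choose $\theta<\delta_1<\delta$ with
$\gamma:=\gamma(\theta)>\lambda$. Take $P\ge0$ with $\tr P=1$ and
$\Phi_\theta(P)\ge\gamma^2P$. Let $\mathcal E$ be the image of the unit
ball under $P^{1/2}$, and let $\mathcal C$ be the set of $N\times n$
matrices whose rows lie in $\mathcal E$. The set $\mathcal C$ is
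compact and convex, and $\dis\le1$ on it. Recall that $MM^T\ge M'M'^T$
implies that the image of the unit ball under $M$ contains its image
under $M'$, as one sees from support functions. Since
$APA^T\ge\gamma^2P$, it follows that
\begin{equation}\label{expand}
\gamma\,\mathcal C\subset\mathcal C A^T .
\end{equation}
Put $\omega=\min\{\delta-\delta_1,(1-\delta)/4,\kappa(1-\delta)/8\}$.
Fix $\tau$ so large that $m=n+q\tau$ and
$\varepsilon=(\lambda/\gamma)^\tau$ satisfy
\begin{equation}\label{eps}
256\,m\,\varepsilon\le\omega .
\end{equation}
Let $N\ge N_0$, with $N_0$ from Lemma \ref{lhid} for the pair
$\theta<\delta_1$. Call a doubly stochastic matrix $D$
\emph{admissible} if
$$\|D-J\|\le\delta,\qquad d_{ij}\ge\frac{1-\delta}{4N},\qquad
|d_{ij}-d_{ji}|\le\frac{2\omega}N .$$
In the merged case with $q=1$, require also $D=D^T$. The admissible
matrices form a compact set and have the properties claimed in the
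theorem.

\emph{Claim.} For every protocol of the class considered, every
$\hat X$ and every $a>0$, there are a record of length $\tau$ and a
matrix $\hat X'$ with the following property. Each point of
$\hat X'+a\lambda^\tau\mathcal C$ is the state at time $\tau$ of an
execution that has this record, starts in $\hat X+a\mathcal C$, uses
admissible graphs, and has disagreement at least
$a\gamma^k/(8\sqrt m)$ at each time $k\le\tau$.

To prove the claim, take the execution $X(k)$, $D(k)$ of Lemma
\ref{lhid} with $\hat X(0)=\hat X$ and $P_0=a^2P/(16m)$. Use its
record, and let $\hat X'=X(\tau)$. The row bound on $G$ gives
$GS_0\in(a/2)\mathcal C$, and
\begin{equation}\label{low}
S_k^TS_k\ge\frac{a^2\gamma^{2k}}{16m}P .
\end{equation}
Let $\Delta(\tau)\in a\lambda^\tau\mathcal C$ be arbitrary. Going
backward with \eqref{expand}, choose
$$\Delta(k)\in a\varepsilon\gamma^k\mathcal C,\qquad
\Delta(k+1)=\Delta(k)A^T .$$
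Then $X'(k)=X(k)+\Delta(k)$ solves \eqref{agent} with the same inputs.
It starts in $\hat X+a\mathcal C$, and by \eqref{eps} and \eqref{low},
$$\dis X'(k)\ge\frac{a\gamma^k}{4\sqrt m}-a\varepsilon\gamma^k
\ge\frac{a\gamma^k}{8\sqrt m}.$$

It remains to find graphs for which $X'$ produces the same data as
$X$. Fix $k<\tau$ and write $D=D(k)$. By \eqref{low},
$\Delta(k)=\Omega S_k$ for some $\Omega\in\R^{N\times m}$ whose rows
have norm at most $4\sqrt m\,\varepsilon\le1/2$. The new graph will be
$D+\Theta$, where
\begin{equation}\label{theta}
\Theta\one=0,\qquad\one^T\Theta=0,\qquad|\Theta_{ij}|\le\omega/N .
\end{equation}
Then $\|\Theta\|\le\omega$, and $D+\Theta$ is admissible, provided that
$\Theta$ is symmetric in the merged case with $q=1$.

\emph{General case.} Let the columns of $O$ be an orthonormal basis of
$\range S_k$, and put $H=GO$ and $\Xi=\Omega O$. Then $H^TH=NI$ and
$\|H^T\Xi\|\le N/2$. Define
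$$\Theta=(I-D)\,\Xi\,\big(H^T(H+\Xi)\big)^{-1}H^T .$$
By Lemma \ref{lhid}, $\Theta$ annihilates $\one$, $\hat X(k)$ and
$W(k)$. Also $\one^T\Theta=0$, and
$$(I-D-\Theta)(H+\Xi)=(I-D)H.$$
Since $X(k)=\hat X(k)+HO^TS_k$ and $X'(k)=\hat X(k)+(H+\Xi)O^TS_k$, the
data \eqref{data} are unchanged. The rows of $(I-D)\Xi$ have norm at
most $8\sqrt m\,\varepsilon$, those of $H$ have norm at most
$2\sqrt m$, and the inverse has norm at most $2/N$. Hence
$|\Theta_{ij}|\le32m\varepsilon/N$, and \eqref{theta} holds.

\emph{Merged case with $q=1$.} Put
$$\chi=S_kC^T,\qquad z=\Pi\big(X'(k)C^T-W(k)\big),\qquad
z'=(I-D)\Omega\chi .$$
For a symmetric $\Theta$ with $\Theta\one=0$, the data are unchanged
exactly when $\Theta z=z'$. If $\chi=0$, take $\Theta=0$. Otherwise,
Lemma \ref{lhid} gives
$$\langle G\chi,z\rangle=\|\chi\|^2+\langle G\chi,\Omega\chi\rangle
\ge\|\chi\|^2/2,\qquad\|G\chi\|_\infty\le2\sqrt m\,\|\chi\|,$$
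so that $\|z\|_1\ge\|\chi\|/(4\sqrt m)$. Moreover,
$\|z'\|_\infty\le8\sqrt m\,\varepsilon\|\chi\|$ and $z'\perp\one$. The
vector $f=\Pi\,\mathrm{sign}(z)/\|z\|_1$ satisfies $f\perp\one$,
$\langle f,z\rangle=1$ and $\|f\|_\infty\le2/\|z\|_1$. Therefore
$$\Theta=\frac1N\big(z'f^T+fz'^T-\langle z',z\rangle ff^T\big)$$
is symmetric, with $\Theta\one=0$, $\Theta z=z'$ and
$N|\Theta_{ij}|\le8\|z'\|_\infty/\|z\|_1\le256m\varepsilon$. So
\eqref{theta} holds, and the claim is proved.

\emph{Continuation to infinite time.} Start with $\hat X_0=0$. At stage
$j=0,1,\dots$, apply the claim with $\hat X=\hat X_j$ and
$a=\lambda^{j\tau}$ to the protocol continued after the records of the
earlier stages. This continuation is again a protocol of the same
class. Call the resulting matrix $\hat X_{j+1}$. The stages define one
infinite record, and with it all inputs and messages.

For each $j$, go backward from the point $\hat X_j$ through the
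preceding stages. This gives an execution of length $j\tau$ that
follows the record, starts in $\mathcal C$, uses admissible graphs, and
has $\dis X(k)\ge\lambda^k/(8\sqrt m)$. By compactness, along a
subsequence of $j$ the initial states converge and so does each graph
$D(k)$. The inputs, messages and data do not depend on $j$. Hence the
state and data equations pass to the limit, whether or not the protocol
is continuous. The limit is the required execution.
\end{proof}

These results combine into the main theorem.

\begin{theorem}\label{tmain}
Let $(A,B,C)$ be stabilizable and detectable, and let $0<\delta<1$. The
following statements are equivalent.
\begin{itemize}
\item[a)] The MARE \eqref{mare} has a solution $P>0$, that is,
$\delta<\delta_c$.
\item[b)] For some $K$ and $L$, the observer-type protocol \eqref{obs}
achieves uniform consensus on $\mathcal D(\delta)$ with an
exponentially decaying bound.
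\item[c)] Some family of protocols in the sense of Definition
\ref{defp}, with a common number of channels, achieves uniform
consensus on $\mathcal U(\delta)$.
\end{itemize}
If $\delta>\delta_c$, then for each $r$ and all sufficiently large $N$,
every protocol with $r$ channels has an execution on balanced graphs in
$\mathcal D_N(\delta)$ whose disagreement diverges exponentially. For
$q=1$ and merged protocols, these graphs can be taken undirected.
\end{theorem}

\begin{proof}
Lemma \ref{lric} and Theorem \ref{tup} with $\lambda=1$ show that a)
implies b), and b) clearly implies c). If c) holds, then
$\gamma(\delta)<1$ by Theorem \ref{tunif}, and a) follows from Lemma
\ref{lric}. If $\delta>\delta_c$, then $\gamma(\delta)>1$, and Theorem
\ref{tfix} applies with some $\lambda>1$.
\end{proof}

Theorems \ref{tup} and \ref{tunif} also give the optimal rate.

\begin{corollary}\label{crate}
Let $(A,B)$ be controllable. On either $\mathcal U(\delta)$ or
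$\mathcal D(\delta)$, the infimum of the $\lambda>0$ for which some
family of protocols has a bound $\beta_k=c\lambda^k$ equals
$\gamma(\delta)$. It is approached by the protocols of Algorithm 1.
\end{corollary}

\begin{remark}
The value $\delta_c$ can be computed by linear matrix inequalities
\cite{sino}. For $q=1$ it is the reciprocal of
$\prod_i\max\{1,|\lambda_i(A)|\}$, where $\lambda_i(A)$ are the
eigenvalues of $A$ \cite{sch}. This is the bound appearing in
\cite{ldc}. Lemma \ref{lhid} explains why an equation from the theory
of packet losses governs a deterministic problem. The graph can hide
the fraction $\delta^2$ of the output covariance from any protocol,
which is also what a packet loss of probability $\delta^2$ hides on
average.
\end{remark}

For undirected graphs and general protocols, the uniformity in Theorem
\ref{tmain}c) cannot be dropped, because exact symmetry of the weights
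leaks information.

\begin{proposition}\label{probe}
Let $(A,B,C)$ be stabilizable and detectable. For each fixed $N$, there
is a centralized protocol with one channel such that $\dis X(k)\to0$
for every initial state and every sequence of connected undirected
graphs.
\end{proposition}

\begin{proof}
The protocol maintains an affine space $\mathcal L$ containing
$\Pi X(0)$, initially the space of all $N\times n$ matrices with zero
column sums. At time $k$, it looks for a direction $\Delta$ of
$\mathcal L$ and an index $j$ with $w=\Delta(A^T)^kC^Te_j\ne0$. If there
are none, it sends zero. Otherwise it sends $W(k)=w$, and receives
$z=(I-D(k))w$ and $z'=(I-D(k))Y(k)e_j$. Symmetry gives
$$z^TY(k)e_j=w^Tz'.$$
Since $z\perp\one$ and the past inputs are known, this is a known
affine equation for $\Pi X(0)$. Its linear part takes the value
$w^T(I-D(k))w>0$ at $\Delta$. Imposing the equation therefore lowers
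the dimension of $\mathcal L$.

After finitely many steps $\mathcal L$ is constant, and all its
directions satisfy $\Delta(A^T)^kC^T=0$ for all later $k$.
Detectability then gives $\Delta(A^T)^k\to0$. Let $\tilde X(k)$ be the
state computed from the past inputs and the current least-norm point of
$\mathcal L$. Then $\Pi(X(k)-\tilde X(k))\to0$. The input
$U(k)=\tilde X(k)K^T$, with $A+BK$ Schur stable, gives $\Pi X(k)\to0$.
\end{proof}

\begin{remark}
For $\delta>\delta_c$, this protocol is necessarily fragile. By Theorem
\ref{tunif}, its transients on $\mathcal U_N(\delta)$ are unbounded
over $N$. By Theorem \ref{tfix}, any prescribed relative asymmetry of
the weights allows divergence once $N$ is large enough.
\end{remark}

\noindent{\bf Example 1}. Take the double integrators of
\cite[Example 3]{ldc}:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
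C=\begin{bmatrix}1&0\end{bmatrix}.$$
With $s=(1-\delta)/(1+\delta)$, the matrix
$P=\left[\begin{smallmatrix}1&s\\s&(1+\delta)s^2\end{smallmatrix}\right]$
is positive definite and satisfies $\Phi_\delta(P)=\delta P$. By
\eqref{gamma} and \eqref{comp}, $\gamma(\delta)=\sqrt\delta$. So uniform
consensus is possible for every $\delta<1$, and the optimal rate over
all protocols is $\sqrt\delta$. For single integrators it is $\delta$.

\medskip
\noindent{\bf Example 2}. For $a>1$, consider the two-output agents
$$A=a\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad
C=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.$$
The matrix $P=\mathrm{diag}(1,\delta^{2/3},\delta^{4/3})$ satisfies
$\Phi_\delta(P)=a^2\delta^{4/3}P$. Hence $\gamma(\delta)=a\delta^{2/3}$,
and the threshold for all protocols is $\delta_c=a^{-3/2}$. It lies
strictly between $1/|\det A|$ and $1/\rho(A)$.

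\section{Application to Formation Control}

Let $h_1,\dots,h_N\in\R^n$ describe a formation with
$(A-I)(h_i-h_j)=0$ for all $i,j$. As in \cite{ldc}, agent $i$ measures
$$\sum_jd_{ij}(k)\big(y_i-y_j-C(h_i-h_j)\big)$$
in place of its relative output. The formation error is the
disagreement of the matrix with rows $(x_i-h_i)^T$. Protocols and
bounds are defined as in Section 2 with these two replacements, one
formation being given for each $N$.

\begin{corollary}
Let $(A,B,C)$ be stabilizable and detectable. Some family of protocols
drives the formation error to zero uniformly on $\mathcal U(\delta)$,
or on $\mathcal D(\delta)$, if and only if $\delta<\delta_c$. If
$\delta>\delta_c$, then for each $r$ and all sufficiently large $N$,
every protocol with $r$ channels has an execution on balanced graphs in
$\mathcal D_N(\delta)$ whose formation error diverges exponentially.
\end{corollary}

\begin{proof}
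The variables $\tilde x_i=x_i-(h_i-h_1)$ satisfy \eqref{agent}. Their
relative outputs are the measured signals, and their disagreement is
the formation error. Apply Theorem \ref{tmain}.
\end{proof}

\section{Conclusions}

For stabilizable and detectable agents on unknown switching graphs with
Euclidean contraction factor $\delta$, solvability of the MARE has been
shown to be necessary and sufficient for consensus that is uniform in
the network size. Nonlinearity, adaptation, central processing and any
fixed number of relative message channels do not improve on the
threshold of the observer-type protocol or, for controllable agents, on
its rate. Above the threshold, every protocol fails on balanced graphs
in each sufficiently large network.

Several questions are not settled here. The worst-case graphs have all
weights positive, and the required network size has not been
estimated. The converse does not cover protocols that observe the
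weights or individual links, or that exchange data several times per
step. At a fixed network size, it also leaves open the case
$\delta=\delta_c$, and the case of merged protocols with several
outputs on exactly undirected graphs.

\end{document}
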